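# Sharp relative linearisation bounds for voltage-driven electrical impedance tomography with applications to relaxed Gauss–Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In voltage-driven electrical impedance tomography (EIT), the currents through the grounded electrodes can differ by orders of magnitude. Under relative noise, a Gauss–Newton method needs each current to be linearised accurately in proportion to its own size. Energy estimates then lose a factor equal to the dynamic range of the data. We prove that only a logarithm of this factor is lost per derivative, with sharp leading constants, whatever the dimension, geometry and contrast. The main tool is an exact variational principle for the attenuation between two electrodes. It shows that changing the conductivity pointwise by a factor of at most $K$ changes the attenuation by a factor of at most $K$. As an application, the relaxed inexact proximal Gauss–Newton method admits a relaxation parameter inversely proportional to the squared logarithm of the dynamic range. This order cannot be improved.

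## 1 Introduction

A voltage-driven EIT device holds one electrode $p$ at unit potential, grounds the others, and records the current $c_{pq}$ leaving through each grounded electrode $q$. Jauhiainen, Kuusela, Seppänen and Valkonen [11] reconstruct the conductivity from such data by solving

$$
\min_x\ J(x):=\tfrac12\|A(x)\|^2+F(x) \tag{1.1}
$$

with their relaxed inexact proximal Gauss–Newton method (RIPGN). Here $F$ is a convex regulariser and $A$ is the residual, whitened by the noise covariance. Their simulated noise is proportional to each current. For noise of relative level $\eta$ and measured values $\hat c_{pq}$, whitening amounts to

$$
A_{pq}(x)=\frac{c_{pq}(x)-\hat c_{pq}}{\eta\,\hat c_{pq}}. \tag{1.2}
$$

The convergence theorem of [11] assumes a bound on the linearisation error of $A$. We therefore ask: *how well is a single current linearised, relative to its own size?* The current is the integral of a function that changes sign, and it may be exponentially smaller than the current $\Lambda_{pp}$ fed into the body. In this work we show that the answer is nevertheless governed by one number that can be read off the data,

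$$
d:=\operatorname{arcosh}\frac{\sqrt{\Lambda_{pp}\Lambda_{qq}}}{c_{pq}}. \tag{1.3}
$$

This is the image attenuation of classical filter theory [17].

### Linearisation estimates in electrical impedance tomography

The standard monotonicity and linearisation estimates [12, 9] compare quadratic forms. For a relative conductivity perturbation of size $\tau$, they bound the relative linearisation error of $c_{pq}$ only by a multiple of $\tau^2\cosh d$. Taking the operator logarithm of the boundary map has been observed to reduce the nonlinearity [10], and the derivatives of that logarithm are bounded in [8]. These are again bounds in operator norm, which give no relative control of small entries.

We prove that *the relative first-order change of $c_{pq}$ is at most $(1+\log\cosh d)\tau$*, and that *the relative linearisation error is at most $(1+o(1))(\mathrm e^{d\tau}-1-d\tau)$* as $d\to\infty$ with $d\tau$ bounded. Both bounds are sharp. We also give an explicit error bound valid for every $d$.

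### Entrywise perturbation theory and exponential decay

For a diagonally dominant M-matrix of order $N$, relative perturbations of size $\tau$ in the off-diagonal entries and row sums change each entry of the inverse by a relative amount $O(N\tau)$ [2]; see also [5, 16]. This bound degenerates under mesh refinement. Logarithms of entries of the inverse serve as distances in [3, 7]. Bounds polylogarithmic in $N$ for sums of absolute transfer currents between edges, a different quantity from ours, go back to [13].

We borrow two ideas from spectral theory. Agmon's method [1] turns a Hardy inequality into exponential decay, and Devyver, Fraas and Pinchover [6] construct optimal Hardy weights from the quotient of two positive solutions. Variational formulas for asymptotic decay rates are also known in periodic media [14]. Our observation is that, for electrodes, *the two constructions match exactly at finite distance and characterise $d$*. This gives a sharp distortion theorem that extends to complex conductivities. The linearisation bounds then follow by function theory.

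### Organization

In Section 2 we set up the forward model and bound the sensitivity of a current. Section 3 contains the variational principle, the distortion theorem and the linearisation estimates. We apply these to the RIPGN in Section 4, and prove their sharpness in Section 5. Appendix A justifies a limit used in the examples.

## 2 Forward model and sensitivity of the currents

### 2.1 The complete electrode model

**Assumption 2.1.** The body $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, or a finite union of such domains with disjoint closures. The electrodes $e_1,\dots,e_L$ are disjoint relatively open subsets of $\partial\Omega$, each meeting the boundary of every component. The conductivity $\sigma\in L^\infty(\Omega)$ has a positive essential infimum, and the contact impedances $\zeta_l$ are positive constants.

This assumption is in force throughout. Given voltages $U\in\mathbb R^L$, the potential of the complete electrode model [15] minimises

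$$
\int_\Omega\sigma|\nabla u|^2+\sum_{l=1}^L\frac1{\zeta_l}\int_{e_l}(u-U_l)^2 \tag{2.1}
$$

over $H^1(\Omega)$. The minimum is $U\cdot\Lambda U$ for a symmetric positive semidefinite matrix $\Lambda$, and $\Lambda U$ lists the currents fed into the body.

To have a chain rule for the contact terms, we unfold each contact into a layer. Let $X$ be the disjoint union of $\Omega$ and the sets $e_l\times(0,1)$, the latter with the product measure. On a layer, $\nabla$ denotes the derivative in the last variable only. Let $\mathcal H$ consist of the functions $f$ on $X$ such that

- $f$ belongs to $H^1(\Omega)$ and to each $L^2(e_l;H^1(0,1))$;
- on $e_l$, the function $f(\cdot,0)$ is the trace of $f|_\Omega$, and $f(\cdot,1)$ is a constant, denoted $f_l$.

Composition with Lipschitz functions preserves $\mathcal H$, and the usual chain rule holds. Put $\gamma:=\sigma$ in $\Omega$ and $\gamma:=1/\zeta_l$ on the $l$th layer. By Friedrichs' inequality, the form

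$$
\mathcal E(f,f'):=\int_X\gamma\,\nabla f\cdot\nabla f'
$$

is coercive on $\mathcal H_0:=\{f\in\mathcal H\mid f_l=0\text{ for all }l\}$. Minimising $\mathcal E(u,u)$ subject to $u_l=U_l$ makes $u$ affine across the layers and returns (2.1). We call the minimiser the *potential with voltages $U$*. Truncation shows that it lies between $\min_lU_l$ and $\max_lU_l$.

A *multiplier with bounds* $0<a\le b$ is a measurable function $g:X\to\mathbb C$, constant on each layer, such that

$$
\operatorname{Re}g\ge a\quad\text{and}\quad |g|^2\le b\operatorname{Re}g. \tag{2.2}
$$

For real $g$ this means $a\le g\le b$. By the Lax–Milgram lemma, each $Y\in\mathbb C^L$ determines a unique complex $y\in\mathcal H$ with $y_l=Y_l$, and a vector $\Lambda^gY$, such that

$$
\int_Xg\gamma\,\nabla y\cdot\nabla f=\sum_l(\Lambda^gY)_l\,f_l\qquad(f\in\mathcal H). \tag{2.3}
$$

The dot product is bilinear. The matrix $\Lambda^g$ is symmetric, depends holomorphically on $g$, and equals $\Lambda$ for $g=1$. If $u^l$ is the potential whose voltages form the $l$th unit vector, then $\Lambda_{pq}=\mathcal E(u^p,u^q)$.

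The standard energy estimate reads

$$
|\Lambda^g_{lp}|\le b\sqrt{\Lambda_{ll}\Lambda_{pp}}. \tag{2.4}
$$

To see this, let $Y$ be the $p$th unit vector and $E:=\int_X\gamma|g\nabla y|^2$. Testing (2.3) with $\bar y$ gives $E\le b\operatorname{Re}\Lambda^g_{pp}$, while testing with $u^l$ gives $|\Lambda^g_{lp}|^2\le E\Lambda_{ll}$. The case $l=p$ yields $E\le b^2\Lambda_{pp}$, and (2.4) follows.

We now fix electrodes $p\ne q$ and abbreviate

$$
c:=-\Lambda_{pq},\qquad c^g:=-\Lambda^g_{pq},\qquad D:=\sqrt{\Lambda_{pp}\Lambda_{qq}}.
$$

A *direction* is a real measurable function $h$ on $X$, constant on each layer, with $|h|\le1$. Given a direction, we write $c(\tau):=c^{1+\tau h}$ for complex $|\tau|<1$. With $y$ as above, (2.3) gives $c-c^g=\int_X(g-1)\gamma\nabla y\cdot\nabla u^q$. Hence

$$
c'(0)=-\int_Xh\gamma\,\nabla u^p\cdot\nabla u^q. \tag{2.5}
$$

### 2.2 A logarithmic sensitivity bound

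The Cauchy–Schwarz inequality bounds (2.5) by $D$. The next theorem shows that little cancellation can occur in the integral defining $c$.

**Theorem 2.2.** *We have $0<c\le D$ and, for every direction,*

$$
|c'(0)|\le\int_X\gamma\,|\nabla u^p|\,|\nabla u^q|\le c\Bigl(1+\log\frac Dc\Bigr). \tag{2.6}
$$

*Proof.* For $\lambda>0$, put $u:=\lambda^{1/2}u^p$, $v:=\lambda^{-1/2}u^q$ and $m:=\min\{u,v\}$. Then $m\in\mathcal H_0$, so $\mathcal E(u,m)=\mathcal E(v,m)=0$. Since $u-m$ and $v-m$ are the positive and negative parts of $u-v$, we also have $\mathcal E(u-m,v-m)=0$. Expanding this gives

$$
\mathcal E(m,m)=-\mathcal E(u,v)=c. \tag{2.7}
$$

By Harnack's inequality, on each component of $\Omega$ the function $u^p$ is either positive or identically zero. The latter is impossible, since adding a small positive constant there would decrease (2.1). The same holds for $u^q$. Thus $m\ne0$ and $c>0$. Semidefiniteness of $\Lambda$ gives $c\le D$.

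Almost everywhere, $\nabla m$ equals $\nabla u$ or $\nabla v$. Therefore (2.7) implies

$$
\int_X\gamma\min\bigl\{\lambda|\nabla u^p|^2,\ \lambda^{-1}|\nabla u^q|^2\bigr\}\le\min\bigl\{\lambda\Lambda_{pp},\ c,\ \lambda^{-1}\Lambda_{qq}\bigr\}.
$$

We integrate over $(0,\infty)$ against $\mathrm d\lambda/(2\lambda)$. On the left, the minimum integrates to $|\nabla u^p||\nabla u^q|$. On the right, the break points are $c/\Lambda_{pp}\le\Lambda_{qq}/c$, and the three intervals contribute $c/2$, $c\log(D/c)$ and $c/2$. Together with (2.5), this proves (2.6). ∎

**Remark 2.3 (The role of grounding).** The right-hand side of (2.6) tends to zero with $c$. There is no such bound for four-electrode voltage measurements. As in a balanced Wheatstone bridge, these can vanish while their derivatives do not.

## 3 Distortion of the attenuation and the linearisation error

### 3.1 A variational principle

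By Theorem 2.2, the attenuation $d=\operatorname{arcosh}(D/c)$ is well defined and finite. Let $\mathcal H_{pq}$ consist of the $f\in\mathcal H$ with $f_l=0$ for $l\notin\{p,q\}$. We call a bounded real $\varphi\in\mathcal H$ *admissible* if it satisfies the Hardy inequality

$$
\int_X\gamma f^2|\nabla\varphi|^2\le\int_X\gamma|\nabla f|^2\qquad(f\in\mathcal H_{pq}\text{ real}). \tag{3.1}
$$

The first lemma adapts the construction of [6] to test functions that need not vanish at the two electrodes.

**Lemma 3.1.** *If $0\le t<d$, there is an admissible $\varphi$ with $\varphi_q-\varphi_p=t$.*

*Proof.* Let $u$ and $v$ be the potentials with voltages $U$ and $W$, where

$$
U_p=\frac{\mathrm e^{t/2}}{\sqrt{\Lambda_{pp}}},\quad U_q=\frac{\mathrm e^{-t/2}}{\sqrt{\Lambda_{qq}}},\quad W_p=\frac{\mathrm e^{-t/2}}{\sqrt{\Lambda_{pp}}},\quad W_q=\frac{\mathrm e^{t/2}}{\sqrt{\Lambda_{qq}}},
$$

and all other voltages equal $\varepsilon>0$. For $l\in\{p,q\}$, as $\varepsilon\to0$,

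$$
\nu_l:=\frac12\Bigl(\frac{(\Lambda U)_l}{U_l}+\frac{(\Lambda W)_l}{W_l}\Bigr)\longrightarrow\Lambda_{ll}\Bigl(1-\frac{\cosh t}{\cosh d}\Bigr)>0.
$$

We fix $\varepsilon$ so that $\nu_p,\nu_q>0$. Both $u$ and $v$ are bounded and bounded away from zero. Hence $\varphi:=\frac12\log(v/u)$ and $\psi:=\frac12\log(uv)$ are bounded elements of $\mathcal H$, and $\varphi_q-\varphi_p=t$.

Let $f\in\mathcal H_{pq}$ be real and bounded. We test the equation for $u$ with $f^2/u$, test the equation for $v$ with $f^2/v$, and average. As $\log u=\psi-\varphi$ and $\log v=\psi+\varphi$, this gives

$$
\begin{aligned}
0\le\nu_pf_p^2+\nu_qf_q^2&=\int_X\gamma\bigl(2f\nabla f\cdot\nabla\psi-f^2|\nabla\psi|^2-f^2|\nabla\varphi|^2\bigr)\\
&\le\int_X\gamma\bigl(|\nabla f|^2-f^2|\nabla\varphi|^2\bigr).
\end{aligned}
$$

Truncation and monotone convergence extend (3.1) to unbounded $f$. ∎

The second lemma is an Agmon estimate for complex coefficients. Since (3.1) needs only the modulus of a function, the gradient of the phase remains available to absorb the imaginary part of $g$.

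**Lemma 3.2.** *Let $\varphi$ be admissible and $t:=\varphi_q-\varphi_p$. If $g$ is a multiplier with bounds $a,b$, and $\theta:=\sqrt{a/b}$, then*

$$
(\operatorname{Re}c^g)^2\cosh^2(\theta t)+(\operatorname{Im}c^g)^2\sinh^2(\theta t)\le\operatorname{Re}\Lambda^g_{pp}\,\operatorname{Re}\Lambda^g_{qq}. \tag{3.2}
$$

*Proof.* Let $y$ solve (2.3) for some $Y$ supported on $\{p,q\}$. Applying (3.1) to $|y|$ shows that $y\nabla\varphi\in L^2$. As $\varphi$ is bounded, both $f:=\mathrm e^{\theta\varphi}y$ and $\mathrm e^{\theta\varphi}\bar f$ belong to $\mathcal H_{pq}$. Testing (2.3) with the latter gives

$$
\begin{aligned}
Q&:=\Lambda^g_{pp}|f_p|^2+\Lambda^g_{qq}|f_q|^2-c^g\bigl(\mathrm e^{\theta t}f_p\bar f_q+\mathrm e^{-\theta t}\bar f_pf_q\bigr)\\
&=\int_Xg\gamma\,(\nabla f-\theta f\nabla\varphi)\cdot(\nabla\bar f+\theta\bar f\nabla\varphi).
\end{aligned}
$$

The integrand vanishes almost everywhere on $\{f=0\}$. Elsewhere, write $\nabla f=(f/|f|)(\nabla|f|+i\omega)$ with $\omega$ real, and put $B:=\theta|f|\nabla\varphi$. The dot product becomes

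$$
\bigl|\nabla|f|\bigr|^2+|\omega|^2-|B|^2+2i\,\omega\cdot B.
$$

We multiply by $g=g_1+ig_2$, take the real part, and minimise over $\omega$. By (2.2), the result is

$$
g_1\bigl|\nabla|f|\bigr|^2-\frac{|g|^2}{g_1}|B|^2\ \ge\ a\bigl|\nabla|f|\bigr|^2-b|B|^2=a\Bigl(\bigl|\nabla|f|\bigr|^2-|f|^2|\nabla\varphi|^2\Bigr).
$$

Thus $\operatorname{Re}Q\ge0$ by (3.1).

Since $Y_p$ and $Y_q$ are arbitrary, $\operatorname{Re}Q$ is a positive semidefinite Hermitian form in $(f_p,f_q)$. Its off-diagonal coefficient is

$$
-\tfrac12\bigl(\mathrm e^{\theta t}c^g+\mathrm e^{-\theta t}\overline{c^g}\bigr)=-\operatorname{Re}c^g\cosh(\theta t)-i\operatorname{Im}c^g\sinh(\theta t).
$$

The nonnegativity of its determinant is (3.2). ∎

**Theorem 3.3.** *Let $g$ be a multiplier with bounds $a,b$, and let $\theta:=\sqrt{a/b}$. Then:*

*(i) $d=\sup\{\varphi_q-\varphi_p\mid\varphi\text{ admissible}\}$.*

*(ii) The inequality (3.2) holds with $t=d$. Moreover,*

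$$
|c^g|\le\frac{bD}{\max\{1,\sinh(\theta d)\}}. \tag{3.3}
$$

*(iii) If $g$ is real, the attenuation $d^g$ of $\Lambda^g$ satisfies*

$$
\sqrt{a/b}\;d\le d^g\le\sqrt{b/a}\;d. \tag{3.4}
$$

*Proof.* For $g=1$ and $a=b=1$, Lemma 3.2 says that $c\cosh(\varphi_q-\varphi_p)\le D$. The supremum in (i) is therefore at most $d$. It is at least $d$ by Lemma 3.1 or, when $d=0$, by taking $\varphi=0$.

Letting $t\to d$ in (3.2) proves the first claim of (ii). With (2.4), it gives $|c^g|\sinh(\theta d)\le bD$. Since (2.4) also gives $|c^g|\le bD$, we obtain (3.3).

For real $g$, the case $t=d$ of (3.2) reads $\cosh(\theta d)\le\cosh d^g$. This is the lower bound in (3.4). Applying it to the weight $g\gamma$ and the multiplier $1/g$ gives the upper bound. ∎

### 3.2 The relative linearisation error

We use Cauchy's estimates in the following form. If $\Phi$ is holomorphic and bounded by $S$ on $\{|\tau|<\rho\}$, then

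$$
|\Phi(\tau)-\Phi(0)-\tau\Phi'(0)|\le2S|\tau|^2/\rho^2\qquad(|\tau|\le\rho/2). \tag{3.5}
$$

We also need Bernstein's inequality [4, Chapter 11]: if an entire function of exponential type at most one is bounded by one on a line, then all its derivatives are bounded by one on that line.

**Theorem 3.4.** *For any direction, let $\mathcal R(\tau):=|c(\tau)-c-\tau c'(0)|/c$. Then:*

*(i) $\mathcal R(\tau)\le8(1+d)^2|\tau|^2$ whenever $(1+d)|\tau|\le1/2$.*

*(ii) For all $s,\varepsilon>0$ there is a $d_0$, depending only on $s$ and $\varepsilon$, such that*

$$
\mathcal R(\tau)\le(1+\varepsilon)\bigl(\mathrm e^{d|\tau|}-1-d|\tau|\bigr)\qquad(d\ge d_0,\ d|\tau|\le s).
$$

*Proof.* For $r:=|\tau|<1$, the multiplier $1+\tau h$ has bounds $1-r$ and $1+r$, so $\theta\ge1-r$. We have

$$
\sqrt2\max\{1,\sinh(\theta d)\}\ge\cosh(\theta d)\ge\mathrm e^{-rd}\cosh d.
$$

Since $D=c\cosh d$ and $1+r\le\mathrm e^r$, (3.3) gives

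$$
|c(\tau)|\le\sqrt2\,\mathrm e^{(1+d)|\tau|}\,c\qquad(|\tau|<1). \tag{3.6}
$$

As $\sqrt2\,\mathrm e<4$, claim (i) follows from (3.5) with $\rho=1/(1+d)$ and $S=4c$.

Suppose (ii) fails for some $s$ and $\varepsilon$. It then fails along a sequence of bodies and directions with attenuations $d_k\to\infty$. Put

$$
\Phi_k(\xi):=c_k(\xi/d_k)/c_k(0)\qquad(|\xi|<d_k).
$$

By (3.6) and Montel's theorem, a subsequence converges locally uniformly to an entire function $\Phi$ with $|\Phi(\xi)|\le\sqrt2\,\mathrm e^{|\xi|}$.

For real $t$, the multiplier $1+ith_k/d_k$ has the much closer bounds $1$ and $b_k:=1+t^2/d_k^2$. Since $d_k/\sqrt{b_k}-d_k\to0$, (3.3) yields

$$
|\Phi_k(it)|\le\frac{b_k\cosh d_k}{\sinh(d_k/\sqrt{b_k})}\longrightarrow1.
$$

Thus $|\Phi|\le1$ on the imaginary axis. Bernstein's inequality gives $|\Phi^{(j)}(0)|\le1$ for all $j$, and hence

$$
\Bigl|\frac{\Phi(\xi)-1-\xi\Phi'(0)}{\xi^2}\Bigr|\le\frac{\mathrm e^{|\xi|}-1-|\xi|}{|\xi|^2}.
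$$

The corresponding quotients for $\Phi_k$ are holomorphic and converge uniformly on $|\xi|\le s$. As the right-hand side is at least $1/2$, they eventually satisfy the same inequality with the factor $1+\varepsilon$. This contradicts the choice of the sequence. ∎

**Remark 3.5 (Networks and M-matrices).** The proofs apply to a finite connected resistor network, for any pair of terminals with $c>0$. We take for $X$ the graph with each edge replaced by a unit interval, and for $\gamma$ the edge conductances.

In particular, let $G$ be the inverse of an irreducible, nonsingular, symmetric diagonally dominant M-matrix. Take $p$, $q$ and the ground as terminals. The $\{p,q\}$-blocks of $G$ and $\Lambda$ are then inverse to each other, so $\cosh d=\sqrt{G_{pp}G_{qq}}/G_{pq}$. Suppose the off-diagonal entries and row sums are changed symmetrically by factors in $[\mathrm e^{-\tau},\mathrm e^\tau]$. The diagonal of the inverse changes by factors in the same interval. By (3.4), the new inverse $\tilde G$ therefore satisfies

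$$
\bigl|\log(\tilde G_{pq}/G_{pq})\bigr|\le\tau+(\mathrm e^\tau-1)\,d.
$$

Unlike the bound of [2], this requires symmetry, but it does not involve the order of the matrix.

## 4 Application to the relaxed inexact proximal Gauss–Newton method

We return to (1.1) and (1.2). As in [11], $\|\cdot\|$ denotes the Euclidean norm of coefficient vectors.

**Assumption 4.1.** The conductivity is $\sigma(x)=\sum_{j=1}^Nx_j\phi_j$, where the measurable functions $\phi_j\ge0$ sum to one. The contact impedances are fixed. We have $F=F_0+\delta_V$, where $F_0:\mathbb R^N\to[0,\infty)$ is convex and $\delta_V$ is the indicator function of a nonempty closed convex set $V\subset[\sigma_-,\sigma_+]^N$, with $\sigma_->0$. Data $\hat c_{pq}>0$ are given for $M$ pairs $p\ne q$. For these pairs, the number $\kappa\ge1$ satisfies

$$
\sqrt{\Lambda_{pp}(x)\Lambda_{qq}(x)}\le\kappa\,\hat c_{pq}\qquad(x\in V).
$$

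This covers total variation regularization with box constraints. The constant $\kappa$ measures the dynamic range. Since (2.1) is monotone in $\sigma$, it can be computed from the data and the forward solution for $\sigma\equiv\sigma_+$.

Given an iterate $z^k\in V$, put $A_k(x):=A(z^k)+A'(z^k)(x-z^k)$ and

$$
J_k(x):=\tfrac12\|A_k(x)\|^2+F(x),\qquad\tilde J_k(x):=J_k(x)+\tfrac\beta2\|x-z^k\|^2.
$$

The RIPGN finds an approximate minimiser $\tilde x^k$ of $\tilde J_k$ and sets $z^{k+1}:=(1-w)z^k+w\tilde x^k$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds, $\beta,R>0$, $J(z^0)\le R^2/2$, and*

$$
0<w\le\min\Bigl\{1,\ \frac{\beta\,\sigma_-^2}{64\,R\,(R+\sqrt M/\eta)\,\log^2(2\mathrm e\kappa)}\Bigr\}. \tag{4.1}
$$

*If $\tilde J_k(\tilde x^k)\le\tilde J_k(z^k)$ for all $k$, then:*

*(i) $J(z^{k+1})\le J(z^k)-\frac{w\beta}4\|\tilde x^k-z^k\|^2$ for all $k$.*

*(ii) If also $\operatorname{dist}(0,\partial\tilde J_k(\tilde x^k))\to0$, the accumulation points of $\{z^k\}$ form a nonempty compact connected set of Clarke-critical points, on which $J$ is constant.*

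*Proof.* Write $\mathcal L:=\log(2\mathrm e\kappa)>1$. We first bound the linearisation error at $y\in V$ with $\|A(y)\|\le R$. Fix a measured pair, and let $c$, $D$ and $d$ refer to $\sigma(y)$. Then $\mathrm e^d\le2D/c\le2\kappa\hat c_{pq}/c$. For any direction and $r=|\tau|<1/\mathcal L$, (3.6) therefore gives

$$
|c(\tau)|\le\sqrt2\,(2\mathrm e\kappa)^r\,\hat c_{pq}^{\,r}\,c^{1-r}\le4\max\{c,\hat c_{pq}\}\le4\hat c_{pq}\bigl(1+\eta|A_{pq}(y)|\bigr).
$$

For $x\in V$ we can write $\sigma(x)=(1+\tau h)\sigma(y)$, with $\tau=\|x-y\|/\sigma_-$ and a direction $h$ that vanishes on the layers. We apply (3.5), divide by $\eta\hat c_{pq}$, and take the Euclidean norm over the pairs. This shows that

$$
\|A(x)-A(y)-A'(y)(x-y)\|\le C\|x-y\|^2\qquad\Bigl(\|x-y\|\le\frac{\sigma_-}{2\mathcal L}\Bigr), \tag{4.2}
$$

where $C:=8\mathcal L^2\sigma_-^{-2}(R+\sqrt M/\eta)$. By (4.1), $8CRw\le\beta$.

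We now adapt the descent argument of [11] so that it uses $A$ only near the sublevel set. Assume inductively that $J(z^k)\le R^2/2$, and put $\Delta:=\|\tilde x^k-z^k\|$. By hypothesis,

$$
0\le J_k(\tilde x^k)\le J(z^k)-\tfrac\beta2\Delta^2,
$$

so $\beta\Delta^2\le R^2$. Convexity of $J_k$ gives

$$
J_k(z^{k+1})\le J(z^k)-\tfrac{w\beta}2\Delta^2. \tag{4.3}
$$

In particular, $\|A_k(z^{k+1})\|\le R$. Next,

$$
\varepsilon:=Cw^2\Delta^2\le\frac{w\beta\Delta^2}{8R}\le\frac R8.
$$

Since $C\ge8\mathcal L^2R/\sigma_-^2$, it follows that $\|z^{k+1}-z^k\|=w\Delta\le\sigma_-/(8\mathcal L)$. Thus (4.2) applies and gives $\|A(z^{k+1})-A_k(z^{k+1})\|\le\varepsilon$. Consequently,

$$
J(z^{k+1})-J_k(z^{k+1})\le R\varepsilon+\tfrac12\varepsilon^2\le2R\varepsilon\le\tfrac{w\beta}4\Delta^2.
$$

Adding (4.3) completes the induction and proves (i).

Summing (i) shows that $\tilde x^k-z^k\to0$. We have

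$$
\partial\tilde J_k(\tilde x^k)=A'(z^k)^*A_k(\tilde x^k)+\beta(\tilde x^k-z^k)+\partial F(\tilde x^k),
$$

and $\partial F$ has a closed graph. Every accumulation point $\hat x$ therefore satisfies $0\in A'(\hat x)^*A(\hat x)+\partial F(\hat x)$, which is Clarke criticality. As $J$ is continuous on $V$, also $J(\hat x)=\lim_kJ(z^k)$. Finally, a bounded sequence whose steps tend to zero has a nonempty compact connected set of accumulation points. ∎

**Remark 4.3 (Comparison with the energy estimate).** The convergence theorem of [11] requires $w<\beta/(2C\sup_V\|A\|)$, where $C$ is a linearisation constant as in (4.2). The estimate (2.4) bounds each of $C$ and $\sup_V\|A\|$ only by a multiple of $\kappa$. This leads to $w$ of order $\beta\kappa^{-2}$, against $\beta(\log\kappa)^{-2}$ in (4.1).

**Remark 4.4 (Discretised potentials).** Theorem 4.2 discretises the conductivity but keeps the potentials exact. By Remark 3.5, it also holds for piecewise linear potentials on meshes without obtuse dihedral angles, with lumped contact terms, since that model is a resistor network. We make no claim for the quadratic elements used in [11].

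## 5 Extremal examples

All our examples come from a leaky cable. It has length $\ell>0$, series conductance $\alpha>0$, leakage $\mu>0$, and leads of length $\rho\in\{0,1\}$. Its energy is

$$
\int_{-\rho}^{\ell+\rho}\alpha|f'|^2+\int_0^\ell\mu f^2,\qquad f(-\rho)=U_1,\quad f(\ell+\rho)=U_2. \tag{5.1}
$$

By Lemma A.1, its currents and their parameter derivatives are limits of those of thin planar bodies with three electrodes. It therefore suffices to compute with (5.1), taking $(p,q)=(1,2)$. For $\rho=0$, solving $\alpha f''=\mu f$ gives

$$
d=\ell\sqrt{\mu/\alpha},\qquad c=\frac{\sqrt{\alpha\mu}}{\sinh d},\qquad\Lambda_{11}=\Lambda_{22}=\sqrt{\alpha\mu}\,\coth d. \tag{5.2}
$$

### 5.1 Case 1: Sensitivity

Let $\rho=\alpha=\mu=1$. On the three successive intervals, $u^1(\chi)$ equals

$$
\tfrac12(1-\chi),\qquad\tfrac12\mathrm e^{-\chi},\qquad\tfrac12\mathrm e^{-\ell}(1+\ell-\chi),
$$

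and $u^2(\chi)=u^1(\ell-\chi)$. Hence $D=1/2$ and $c=\mathrm e^{-\ell}/2$. For the perturbation $(\alpha,\mu)=(1+\tau,1-\tau)$,

$$
c'(0)=-\int_{-1}^{\ell+1}(u^1)'(u^2)'+\int_0^\ell u^1u^2=\tfrac14\mathrm e^{-\ell}(\ell+2)+\tfrac14\mathrm e^{-\ell}\ell=c\Bigl(1+\log\frac Dc\Bigr).
$$

Thus Theorem 2.2 is sharp at every value of $D/c>1$.

### 5.2 Case 2: Distortion and linearisation error

Let $\rho=0$ and $K>1$. By (5.2), changing $(\alpha,\mu)$ from $(1,1)$ to $(K,1/K)$ divides $d$ by $K$, and changing it to $(1/K,K)$ multiplies $d$ by $K$. Constant multipliers leave $d$ unchanged, so both bounds in (3.4) are sharp for all $a$, $b$ and $d>0$.

As $\ell\to\infty$, the $2\times2$ matrices of these three cables all tend to the identity. A comparison of quadratic forms then detects no change, whereas (3.4) certifies the full contrast $b/a=K^2$ from the data.

For $(\alpha,\mu)=(1+\tau,1-\tau)$, (5.2) gives $c(\xi/\ell)/c(0)\to\mathrm e^\xi$ locally uniformly in $\xi$. Hence the function $\mathrm e^s-1-s$ in Theorem 3.4 (ii) cannot be decreased at any $s>0$.

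### 5.3 Case 3: The relaxation parameter

Take two disjoint copies of body (b) of Lemma A.1 with $\rho=0$ and $\mu=1$, and wire their corresponding electrodes together. Multiplying $\gamma$ and the data by the thickness changes neither $A$ nor $\kappa$. After this scaling, the conductivities $x_1,x_2$ of the two copies are their parameters $\alpha$. Choose

$$
V=\{(1+t,1-t)\mid|t|\le\tfrac12\},\qquad F_0=0,\qquad M=\eta=1,
$$

and let $\hat c_{12}$ be half of the current at $t=0$. Then $A$ is an even function of $t$ with $A(0)=1$. In the thin limit,

$$
A(t)=\frac{T(1+t)+T(1-t)}{T(1)}-1,\qquad T(\alpha):=\frac{\sqrt\alpha}{\sinh(\ell/\sqrt\alpha)}.
$$

As $\ell\to\infty$, we have $T''(\alpha)/T(\alpha)=(1+o(1))\ell^2/(4\alpha^3)$ uniformly on $[1/2,3/2]$. For large $\ell$ and sufficiently thin bodies, $A$ is therefore strictly convex with $A''(0)>\ell^2/3$. By (5.2), we may take $\kappa=2\mathrm e^\ell$. The only critical point of $J=A^2/2$ on $V$ is its minimiser $t=0$.

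Let the subproblems be solved exactly. Theorem 4.2, with $R=2$ and $\sigma_-=1/2$, gives convergence from all starting points near $t=0$ if

$$
w\le\min\Bigl\{1,\frac{\beta}{1536(\ell+3)^2}\Bigr\}.
$$

On the other hand, near $t=0$ the iteration is

$$
t\mapsto t-w\,\frac{A(t)A'(t)}{A'(t)^2+2\beta}.
$$

Its derivative at zero is $1-wA''(0)/(2\beta)$, which is less than $-1$ if $w\ge12\beta/\ell^2$. For such $w\le1$, every step from a sufficiently small $t\ne0$ increases both $|t|$ and $J$. The iterates then cannot converge to the minimiser unless they land on it exactly. The order $\beta(\log\kappa)^{-2}$ in (4.1) is therefore optimal.

## 6 Conclusions

We showed that the relative nonlinearity of a current through a grounded electrode is controlled by its attenuation alone. The attenuation obeys an exact variational principle, and a multiplier with values in $[a,b]$ changes it by a factor of at most $\sqrt{b/a}$. The sensitivity and distortion bounds are sharp at every positive attenuation, and the linearisation bound is sharp as the attenuation grows. For the RIPGN with relatively weighted data, this determines how the admissible relaxation parameter depends on the dynamic range.

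We have not optimised the constants $8$ and $64$, and the best second-order constant at a fixed attenuation remains to be found.

## Appendix A: Thin bodies and cables

For $\varepsilon>0$, let $P:=(-\rho,\ell+\rho)\times(\varepsilon,2\varepsilon)$ have conductivity $\alpha/\varepsilon$. Its two ends are the electrodes $e_1$ and $e_2$, with $\zeta_1=\zeta_2=\varepsilon^2$. We add a grounded electrode in one of two ways.

(a) Attach the strip $(0,\ell)\times(0,\varepsilon]$ with conductivity $\mu\varepsilon$. Put $e_3:=(0,\ell)\times\{0\}$ and $\zeta_3:=\varepsilon^2$.

(b) Attach nothing. Put $e_3:=(0,\ell)\times\{\varepsilon\}$ and $\zeta_3:=1/\mu$.

Cases 1 and 2 use body (a), so the perturbations there affect only the conductivity.

**Lemma A.1.** *For both bodies, as $\varepsilon\to0$, the $\{1,2\}$-block of $\Lambda$ converges to the matrix of the minimal energy (5.1). Along any affine family of positive parameters $(\alpha,\mu)$, the convergence is locally uniform together with all derivatives.*

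*Proof.* Fix $U=(U_1,U_2,0)$, and let $f$ minimise (5.1). The energy (2.1) of the function $f(\chi_1)\min\{1,\chi_2/\varepsilon\}$ equals the cable energy of $f$ up to $O(\varepsilon^2)$. This gives the upper bound.

For the lower bound, let $u$ minimise (2.1), and let $f_\varepsilon(\chi_1)$ be its mean over the thickness of $P$. By Jensen's inequality, the energy in $P$ is at least $\alpha\int|f_\varepsilon'|^2$. Since the total energy is bounded, the contact terms at $e_1$ and $e_2$ force the end values of $f_\varepsilon$ to tend to $U_1$ and $U_2$. Moreover,

$$
\int_0^\ell|f_\varepsilon-u(\cdot,\varepsilon)|^2\le\varepsilon\int_P|\partial_2u|^2=O(\varepsilon^2).
$$

In (b), the contact term at $e_3$ is $\mu\int_0^\ell u(\cdot,\varepsilon)^2$. In (a), the attached strip carries energy at least $\mu\int_0^\ell(u(\cdot,\varepsilon)-u(\cdot,0))^2$, and the contact term gives $\int_0^\ell u(\cdot,0)^2=O(\varepsilon^2)$.

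The functions $f_\varepsilon$ are bounded in $H^1$, and their weak limits have the end values required in (5.1). Weak lower semicontinuity now gives the lower bound. Polarisation yields the convergence of the matrix entries.

Along an affine family, the entries are holomorphic in the parameter. By (2.4), they are bounded uniformly in $\varepsilon$ on a complex neighbourhood of each real parameter value. Vitali's theorem proves the last claim. ∎
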